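\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\ep}{\epsilon}
\newcommand{\BMO}{\mathbb{H}^2_{\rm BMO}}

\begin{document}
\title{The sharp order of the liability threshold for a unique mean-field equilibrium with exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

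\begin{abstract}
Fujii and Sekine described the market-clearing risk premium for a large population of exponential investors by a quadratic mean-field BSDE. They solved it for terminal liabilities that are small compared with the reciprocal of the largest risk aversion. We determine, up to universal constants, how far this condition can be relaxed without losing uniqueness. Let $r^*$ be the supremum of all $r$ such that every liability bounded by $r$ has exactly one equilibrium risk premium in the BMO class. For every law of the risk aversion $\gamma$ with compact support in $(0,\infty)$, we prove that $r^*$ is comparable to $(\E[1/\gamma]/\E[\sqrt{\gamma}])^{2/3}$ if the stocks span the common noise. If they do not, $r^*$ is comparable to the root of $r^3\,\E[\gamma]\,\E[1\wedge\gamma r]=\E[1/\gamma]^2$, which can be smaller by an arbitrarily large factor. The upper bounds on $r^*$ come from explicit path-dependent liabilities with a continuum of equilibria.
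\end{abstract}

\section{Introduction}
An equilibrium model predicts prices only when market clearing determines them uniquely. In incomplete markets this is hard to establish, even for exponential utility. The method of Hu, Imkeller \& M\"uller~\cite{HIM} gives one quadratic backward stochastic differential equation (BSDE) for each agent, and market clearing couples these equations. For general path-dependent data, the coupled system is usually solved under a smallness condition, following Tevzadze~\cite{Tevzadze}.

Fujii \& Sekine~\cite{FS} studied a mean-field version of this problem. Their agents trade $n$ stocks driven by a $d_0$-dimensional common noise. Each agent has a random risk aversion $\gamma$ and a bounded liability $F$, which also depends on her idiosyncratic noise. Their Theorem 4.1 solves the resulting mean-field BSDE, uniquely within a small ball, if $\|F\|_\infty<1/(48C_\gamma)$. The constant satisfies $C_\gamma\geq\|\gamma\|_\infty/2$, so the condition is dictated by the most risk-averse agents, however few they are. Uniqueness of the equilibrium is left open in their Remark 5.2, and their conclusion asks for weaker conditions for well-posedness. See also Sekine~\cite{Sekine} for this class of models.

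For finitely many agents, Kardaras, Xing \& \v{Z}itkovi\'c~\cite{KXZ} prove uniqueness among all BMO risk premia under a smallness condition whose constant depends on the extreme risk tolerances. Horst, Schmidek \& Zhang~\cite{HSZ} obtain dimension-free smallness conditions and pass to the mean-field limit. Smallness can be replaced by regularity of the data in the Markovian systems of Xing \& \v{Z}itkovi\'c~\cite{XZ}, and in the mean-field BSDEs without common noise of Ding, Nam \& Wen~\cite{DNW}. On the negative side, Frei \& dos Reis~\cite{FdR}, Kramkov \& Pulido~\cite{KP} and Jackson \& \v{Z}itkovi\'c~\cite{JZ} give ill-posed BSDE systems, and Wang~\cite{Wang} recently proved non-uniqueness for a two-player game. Calvet~\cite{Calvet} showed that uninsurable risk can cause indeterminacy in a discrete-time exponential economy. To our knowledge, none of these works determines how the admissible size of the data depends on the population of agents.

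In this paper, we answer this question for the model of \cite{FS}. Put $\gh:=1/\E[1/\gamma]$ and
\begin{equation}\label{eq-Lambda}
\Lambda(r):=\begin{cases}
\gh r\,\E[\sqrt{\gamma r}] & \text{if } n=d_0,\\[1mm]
\gh r\,\sqrt{\E[\gamma r]\,\E[1\wedge\gamma r]} & \text{if } n<d_0.
\end{cases}
\end{equation}
Under the standing assumptions of \cite{FS}, which keep $\gamma$ away from zero and infinity, we prove two results.
\begin{itemize}
\item If $\Lambda(r)$ is below a universal constant, every liability with $\|F\|_\infty\leq r$ has exactly one equilibrium in the BMO class (Theorem~\ref{th-unique}).
\item If $\Lambda(r)\geq336$, some liability with $\|F\|_\infty\leq17r$ has a continuum of such equilibria (Theorem~\ref{th-multiple}).
\end{itemize}
Both hold for each law of $\gamma$, each volatility and each horizon. For instance, if $\gamma$ equals $1$ or a large number $G$ with equal probabilities, the radius in \cite{FS} is $O(1/G)$ and the true threshold has order $G^{-1/3}$. The two cases of \eqref{eq-Lambda} really differ: a single unspanned common factor can lower the threshold by an arbitrarily large ratio (Example~\ref{ex-2}). For constant $\gamma$, our result says that the order obtained in \cite{FS} is optimal. We do not identify the best constants, and we do not claim that existence fails above the threshold.

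For the first result, we estimate the linearized clearing map under the pricing measures of all the agents simultaneously, and then use the classical continuation method. Our starting point, an upper bound for each agent together with a lower bound for the average, is taken from the finite-agent theory \cite{KXZ,XZ}. The reduction of quadratic systems to linear estimates is in the spirit of \cite{JZ,Jackson}. For the second result, we repeat a finite tree with an unstable linearization until a random stopping date. Repeated blocks with an unstable linearization, and Brownian embeddings of trees, also appear in \cite{Wang}, which is the closest construction we know. The main task here is to design trees whose instability matches \eqref{eq-Lambda} for every law of $\gamma$.

Section~\ref{sec-notation} fixes the notation and recalls the model. Sections~\ref{sec-unique} and \ref{sec-multiple} prove the two results, and Section~\ref{sec-threshold} combines them. Section~\ref{sec-conclusion} lists remaining questions. Two routine proofs are in the Appendix.

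\section{Notations and the model}\label{sec-notation}
Fix $T>0$. The space $(\Omega^0,\cF^0,\PP^0)$ carries the filtration $\mathbb F^0$ of a $d_0$-dimensional Brownian motion $W^0$, with $\cF^0=\cF^0_T$. The space $(\Omega^1,\cF^1,\PP^1)$ carries the filtration $\mathbb F^1$ generated by a $d$-dimensional Brownian motion $W^1$, $d\geq1$, and by an initial $\sigma$-field describing the agent's type. We work on the product space with its augmented filtration $(\cF_t)$ and measure $\PP$, and put $W:=(W^0,W^1)$ and $\E_t:=\E[\,\cdot\,|\cF_t]$. The population average is $\overline X=\Eb[X]:=\E[X|\cF^0]$. It commutes with $dt$- and $dW^0$-integrals and annihilates $dW^1$-integrals. We write $z=(z^0,z^1)\in\mathbb R^{d_0+d}$ and identify $z^0$ with $(z^0,0)$. The letter $C$ denotes universal constants.

\subsection{BMO estimates}
Let $R$ be a probability measure and $g\geq0$ a bounded $\cF_0$-measurable variable. We write
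\[
[X]_R\leq g\qquad\text{if}\qquad \E^R_t\int_t^T|X_s|^2ds\leq g^2\quad\text{a.s. for every }t.
\]
This allows bounds that depend on $\gamma$. The smallest constant bound is $\|X\|_R$, and $\BMO$ is the Banach space of progressive processes with $\|X\|_\PP<\infty$.

Every measure $R$ below has a density $\mathcal E(\int\mu\,dW)_T$ with a kernel $\mu\in\BMO$. Such stochastic exponentials are uniformly integrable martingales, and $\|X\|_R<\infty$ if and only if $\|X\|_\PP<\infty$ \cite[Chapters 2 and 3]{Kazamaki}. The $R$-Brownian motion $W^R:=W-\int\mu\,dt$ has the martingale representation property.

\begin{lemma}\label{lem-energy}
{\rm (i)} Let $dX=\alpha\,dt+V\,dW^R$, and let $x,m,A\geq0$ be bounded and $\cF_0$-measurable. Suppose that $|X|\leq x$ and $X\alpha\geq-x(|\mu||V|+g)$, where $[\mu]_R\leq m$, $g\geq0$ and $\E_t^R\int_t^Tg\,ds\leq A$ for all $t$. Then
\[
[V]_R\leq(2x^2+4x^2m^2+4xA)^{1/2}.
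\]
{\rm (ii)} Suppose that the kernels of $R$ and $R'$ differ by $\mu$, and $\|\mu\|_R\leq m$ for a constant $m\geq1$. Then $\|\phi\|_R\leq4m\|\phi\|_{R'}$ for all $\phi\in\BMO$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-1}.
\end{proof}

\subsection{The market and its equilibria}
The following assumption from \cite{FS} is in force throughout.
\begin{assumption}\label{ass}
{\rm (i)} The interest rate is zero. The volatility $\sigma$ of the $n$ stocks, $1\leq n\leq d_0$, is an $\mathbb F^0$-progressive $n\times d_0$ matrix such that $\sigma\sigma^\top$ is bounded and uniformly positive definite.\\
{\rm (ii)} The risk aversion $\gamma$ is $\cF_0^1$-measurable, and $\underline\gamma\leq\gamma\leq\overline\gamma$ for positive constants $\underline\gamma,\overline\gamma$.
\end{assumption}

Let $L_t\subset\mathbb R^{d_0}$ be the row space of $\sigma_t$. We denote by $z^\parallel$ the projection of $z\in\mathbb R^{d_0+d}$ on $L_t$, and put $z^\perp:=z-z^\parallel$. Thus $z^\perp$ includes the idiosyncratic component. A \emph{risk premium} is an element of the Banach space
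\[
\Theta:=\{\theta\in\BMO:\ \theta\text{ is $\mathbb F^0$-progressive and }\theta_t\in L_t\}.
\]
A \emph{liability} is a bounded $\cF_T$-measurable variable $F$. An agent holding the amounts $\pi$ in the stocks has exposure $p=\pi^\top\sigma$. She maximizes $\E[-\exp(-\gamma(\mathcal W_T-F))]$, where $d\mathcal W=p\,(dW^0+\theta dt)$ and $\mathcal W_0$ is bounded and $\cF_0^1$-measurable. A strategy is admissible if $p$ is square integrable and $e^{-\gamma\mathcal W}$ is of class D.

\begin{proposition}[{\cite[Corollary 3.1 and Theorem 3.3]{FS}}]\label{prop-FS}
For every $\theta\in\Theta$ and every liability $F$, the BSDE
\begin{equation}\label{eq-BSDE}
dY=\Bigl(Z\cdot\theta+\frac{|\theta|^2}{2\gamma}-\frac\gamma2|Z^\perp|^2\Bigr)dt+Z\,dW,\qquad Y_T=F,
\end{equation}
has a unique solution with $Y$ bounded and $Z\in\BMO$. The unique optimal exposure is $p=Z^\parallel+\theta/\gamma$.
\end{proposition}

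\begin{definition}
A risk premium $\theta\in\Theta$ is an equilibrium for $F$ if $\overline p=0$, that is,
\begin{equation}\label{eq-clear}
\theta=-\gh\,\Eb[Z^\parallel].
\end{equation}
\end{definition}

\begin{remark}
Equations \eqref{eq-BSDE} and \eqref{eq-clear} together form the mean-field BSDE of \cite{FS}. The definition covers every $\theta\in\Theta$ that clears the market in $L^2$ in the large population limit. Indeed, $N$ conditionally independent copies of the agent satisfy
\[
\E\int_0^T\Bigl|\frac1N\sum_{i=1}^Np^i\Bigr|^2dt=\E\int_0^T|\overline p|^2dt+\frac1N\,\E\int_0^T|p-\overline p|^2dt.
\]
\end{remark}

Replacing $(F,\gamma,Y,Z)$ by $(F/r,\gamma r,Y/r,Z/r)$ preserves equilibria and turns $\Lambda(r)$ into $\Lambda(1)$. In the proofs we therefore take $r=1$ and write
\[
\Lambda:=\Lambda(1),\qquad a:=\E[1\wedge\gamma],\qquad b:=\E[\gamma].
\]
Jensen's inequality and $1\wedge\gamma\geq(1+1/\gamma)^{-1}$ give
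\begin{equation}\label{eq-means}
\gh\leq\E[\sqrt\gamma]^2\leq b,\qquad \frac{\gh}{1+\gh}\leq a\leq1\wedge b.
\end{equation}

\section{Existence and uniqueness below the threshold}\label{sec-unique}
\subsection{A priori estimates}
\begin{lemma}\label{lem-basic}
Every equilibrium satisfies $Y\leq\|F\|_\infty$, $\overline Y\geq-\|F\|_\infty$ and $\|\theta\|_\PP\leq2\gh\|F\|_\infty$.
\end{lemma}
\begin{proof}
The bounded process $e^{\gamma Y}$ has drift $\frac12\gamma^2e^{\gamma Y}|p|^2\geq0$, which gives the first bound. Averaging \eqref{eq-BSDE} and using \eqref{eq-clear}, we get
\begin{equation}\label{eq-Ybar}
d\overline Y=-\Bigl(\frac{|\theta|^2}{2\gh}+\frac12\Eb[\gamma|Z^\perp|^2]\Bigr)dt+\overline{Z^0}\,dW^0.
\end{equation}
So $\overline Y$ is a supermartingale, which gives the second bound. Finally, $(\|F\|_\infty-\overline Y)^2$ is bounded by $4\|F\|_\infty^2$ and has drift at least $|\overline{Z^0}|^2\geq|\theta|^2/\gh^2$.
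\end{proof}

In the rest of this subsection, we assume that
\begin{equation}\label{eq-standing}
\|F\|_\infty\leq1,\qquad\gh\leq1/4,\qquad\theta\text{ is an equilibrium for }F,
\end{equation}
and we put $\ell:=1+\gh/\gamma$.

We shall estimate one agent's strategy under the pricing measure of another. For this purpose, enlarge the space by an independent copy $\Omega^2$ of $\Omega^1$, with Brownian motion $W^2$. For $k\geq1$, let $\cR_k$ be the set of measures $R$ with density
\[
\mathcal E\Bigl(\int(\nu^0-\theta)\,dW^0+\int\nu^2\,dW^2\Bigr)_T,
\]
where $\nu=(\nu^0,\nu^2)\in\BMO$ does not depend on $\omega^1$, $\nu_t^0\perp L_t$, and $\|\nu\|_R^2\leq k$. The choice $\nu=0$ defines a measure $\Q\in\cR_1$.

Under $R\in\cR_k$, the coordinate $\omega^1$ has law $\PP^1$ and is independent of $(\omega^0,\omega^2)$. Hence, for a process $X$ on $\Omega^0\times\Omega^1$,
\begin{equation}\label{eq-average}
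\begin{split}
\E_t^R\int_t^T|X|\,ds\leq g(\gamma)\quad&\Longrightarrow\quad\E_t^R\int_t^T|\overline X|\,ds\leq\E[g(\gamma)],\\
[X]_R\leq g(\gamma)\quad&\Longrightarrow\quad\|\overline X\|_R\leq\E[g(\gamma)].
\end{split}
\end{equation}
The first line follows by integrating over $\omega^1$. The second follows from the first and $|\overline X|^2\leq\E[g]\,\Eb[|X|^2/g]$, with $0/0:=0$.

\begin{lemma}\label{lem-R}
Under \eqref{eq-standing}, we have $-10\ell\leq Y\leq1$. For every $k\geq1$ and $R\in\cR_k$,
\[
\|\theta\|_R\leq9\gh\sqrt k,\qquad[Z]_R\leq C\ell\sqrt k,\qquad[p]_R\leq C\ell\sqrt k,\qquad[\gamma Z^\perp]_R\leq C\sqrt{k+\gamma}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq-Ybar}, the $R$-drift of $\overline Y$ is at most $\frac{\gh}2|\overline{Z^0}|^2+|\nu||\overline{Z^0}|$. Since $0\leq1-\overline Y\leq2$, the $R$-drift of $(1-\overline Y)^2$ is at least
\[
(1-2\gh)|\overline{Z^0}|^2-4|\nu||\overline{Z^0}|\geq\tfrac14|\overline{Z^0}|^2-16|\nu|^2.
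\]
It follows that $\|\theta\|_R^2\leq80\gh^2k$. Next, the $R$-drift of $Y$ is
\begin{equation}\label{eq-driftY}
\frac{|\theta|^2}{2\gamma}-\frac\gamma2|Z^\perp|^2+\nu^0\cdot Z^\perp.
\end{equation}
Taking $R=\Q$ gives $Y\geq-1-40\gh^2/\gamma\geq-10\ell$.

Apply Lemma~\ref{lem-energy}(i) to $X=1-Y\in[0,11\ell]$, with $\mu=\nu$, $g=|\theta|^2/(2\gamma)$ and $A=10\ell k$. This gives the bound on $Z$, and hence on $p$. Finally, $\gamma$ times \eqref{eq-driftY} is at most $\frac12|\theta|^2+|\nu|^2-\frac14|\gamma Z^\perp|^2$. Together with $Y_t-F\leq2$, this gives the last bound.
\end{proof}

The agent's own pricing measure $\Q^*$ is the measure on $\Omega^0\times\Omega^1$ with kernel $\gamma Z^\perp-\theta$.

\begin{lemma}\label{lem-Qstar}
Assume \eqref{eq-standing} and put $\kappa:=22(1+\gamma)$.\\
{\rm (i)} Let $\phi\in\Theta$, and let $g$ be a continuous function with $\|\phi\|_R\leq g(k)$ for all $k\geq1$ and $R\in\cR_k$. Then $[\phi]_{\Q^*}\leq g(\kappa)$.\\
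{\rm (ii)} $[p]_{\Q^*}\leq C\ell$.
\end{lemma}
\begin{proof}
The $\Q^*$-drift of $Y$ is $|\theta|^2/(2\gamma)+\frac\gamma2|Z^\perp|^2\geq0$. Since $F-Y_t\leq11\ell$ and $22\gamma\ell\leq\kappa$, we get $[\gamma Z^\perp]_{\Q^*}\leq\sqrt\kappa$.

For a rational $k\geq1$, let $\nu$ be the copy of $\gamma Z^\perp1_{\{\kappa\leq k\}}$ on $\Omega^0\times\Omega^2$. The corresponding measure belongs to $\cR_k$. Exchanging the two agents, we obtain $[\phi]_{\Q^*}\leq g(k)$ on the $\cF_0$-measurable event $\{\kappa\leq k\}$. This proves (i).

Lemma~\ref{lem-energy}(i), applied to the nonnegative submartingale $Y+10\ell$, gives $[Z]_{\Q^*}\leq C\ell$. By (i) and Lemma~\ref{lem-R}, $[\theta/\gamma]_{\Q^*}\leq9\gh\sqrt\kappa/\gamma\leq C\ell$. This proves (ii).
\end{proof}

\subsection{The linearized clearing map}
For $s\in\mathbb R$ and $\theta\in\Theta$, put $\Gamma(s,\theta):=-\gh\,\Eb[Z^\parallel]$, where $(Y,Z)$ solves \eqref{eq-BSDE} with terminal value $sF$. The equilibria for $sF$ are the fixed points of $\Gamma(s,\cdot)$.

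\begin{lemma}\label{lem-C1}
The map $\Gamma:\mathbb R\times\Theta\to\Theta$ is of class $C^1$. Its derivative in the direction $(s',\phi)$ is $-\gh\,\Eb[V^\parallel]$, where $U$ is bounded, $V\in\BMO$ and
\begin{equation}\label{eq-linear}
dU=\bigl(p\cdot\phi+(\theta-\gamma Z^\perp)\cdot V\bigr)dt+V\,dW,\qquad U_T=s'F.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-2}.
\end{proof}

Under \eqref{eq-standing}, we introduce a norm on $\Theta$ adapted to the equilibrium:
\[
\|\phi\|_*:=\sup_{k\geq1}\ \sup_{R\in\cR_k}\frac{\|\phi\|_R}{1+\beta\sqrt k},\qquad
\beta:=\begin{cases}0&\text{if }n=d_0,\\ \sqrt{a/b}\in(0,1]&\text{if }n<d_0.\end{cases}
\]
If $n=d_0$, then $\nu^0=0$. The factor $\mathcal E(\int\nu^2dW^2)$ is a positive local martingale with mean one in the filtration enlarged by $\cF^0$, hence a martingale there. Thus $\E^R_t$ and $\E_t^\Q$ agree on $\cF^0$-measurable variables, and $\|\phi\|_*=\|\phi\|_\Q$ in this case.

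We know that $\|\theta\|_\PP\leq1$ and $\|\nu-\theta\|_R\leq4\sqrt k$. Lemma~\ref{lem-energy}(ii) therefore gives
\begin{equation}\label{eq-equivalent}
\tfrac18\|\phi\|_\PP\leq\|\phi\|_*\leq C_\beta\|\phi\|_\PP,
\end{equation}
with $C_0=16$ and $C_\beta=16/\beta$ for $\beta>0$. These constants do not depend on $F$ or $\theta$.

\begin{proposition}\label{prop-contract}
Under \eqref{eq-standing}, the operator norm of $D_\theta\Gamma(1,\theta)$ with respect to $\|\cdot\|_*$ is at most $C(\Lambda+\Lambda^{2/3})$.
\end{proposition}
\begin{proof}
Let $\|\phi\|_*\leq1$, and let $(U,V)$ solve \eqref{eq-linear} with $s'=0$. Then $U_t=-\E_t^{\Q^*}\int_t^Tp\cdot\phi\,ds$, so Lemma~\ref{lem-Qstar} gives
\[
|U|\leq C\ell(1+\beta\sqrt\gamma).
\]
Under $R\in\cR_k$, the drift of $U$ is $p\cdot\phi+(\nu^0-\gamma Z^\perp)\cdot V$, and $\|\phi\|_R\leq2\sqrt k$. By Lemma~\ref{lem-R}, we may apply Lemma~\ref{lem-energy}(i) with $m=C\sqrt{k+\gamma}$ and $A=C\ell k$. We obtain
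\begin{equation}\label{eq-V}
[V]_R\leq C\ell(1+\beta\sqrt\gamma)\sqrt{k+\gamma}.
\end{equation}

Suppose first that $n=d_0$. Take $R=\Q$ and note that $\ell\sqrt{1+\gamma}\leq1+\sqrt\gamma+\gh+\gh/\gamma$. By \eqref{eq-average} and \eqref{eq-means},
\[
\gh\,\|\Eb[V^\parallel]\|_\Q\leq C\gh\,(1+\E[\sqrt\gamma])\leq C(\Lambda^{2/3}+\Lambda).
\]

Now let $n<d_0$, and write $1_+:=1_{\{\gamma\geq1\}}$ and $1_-:=1_{\{\gamma<1\}}$. We have $\E[1_+]\leq a$ and $\E[\sqrt\gamma\,1_+]\leq\sqrt{ab}$. Also $\ell\leq2$ when $\gamma\geq1$. Hence \eqref{eq-V} and \eqref{eq-average} give
\begin{equation}\label{eq-high}
\|\Eb[V1_+]\|_R\leq C\,\E\bigl[(1+\beta\sqrt\gamma)(\sqrt k+\sqrt\gamma)1_+\bigr]\leq C\bigl(\sqrt{ab}+a\sqrt k\bigr).
\end{equation}

For the remaining agents, \eqref{eq-V} is too crude, and we use a cancellation due to market clearing. Put $X:=\Eb[U1_-]$ and $v:=\Eb[V^01_-]$. Since $\Eb[p1_-]=-\Eb[p1_+]$, we have
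\[
dX=(\alpha+\nu^0\cdot v)\,dt+v\,dW^{0,R},\qquad
\alpha:=-\Eb[p1_+]\cdot\phi-\Eb[\gamma Z^\perp\cdot V\,1_-].
\]
On $\{\gamma<1\}$, both $[Z]_R$ and $[V]_R$ are at most $C\ell\sqrt k$. By \eqref{eq-means},
\[
\E[\gamma\ell^21_-]=\E[(\gamma+2\gh+\gh^2/\gamma)1_-]\leq a+3\gh\leq5a.
\]
Thus \eqref{eq-average} yields $\E_t^R\int_t^T|\alpha|\,ds\leq Cak$. As $X_T=0$, the choice $R=\Q$ shows that $|X|\leq Ca$. For general $R\in\cR_k$, Lemma~\ref{lem-energy}(i) then gives $\|v\|_R\leq Ca\sqrt k$. Adding \eqref{eq-high}, we conclude that
\[
\gh\,\|\Eb[V^\parallel]\|_R\leq C\gh\bigl(\sqrt{ab}+a\sqrt k\bigr)=C\Lambda\,(1+\beta\sqrt k).\qedhere
\]
\end{proof}

\subsection{Continuation from the zero liability}
\begin{theorem}\label{th-unique}
There is a universal constant $c>0$ with the following property. Under Assumption~\ref{ass}, if $\Lambda(r)\leq c$, then every liability with $\|F\|_\infty\leq r$ has exactly one equilibrium in $\Theta$.
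\end{theorem}
\begin{proof}
Take $r=1$. By \eqref{eq-means}, $\Lambda\geq\gh^2/\sqrt{1+\gh}$ in both cases, so $c\leq1/20$ ensures $\gh\leq1/4$. We also choose $c$ so that the bound in Proposition~\ref{prop-contract} is at most $1/2$. Consider the closed set
\[
\mathcal S:=\{(s,\theta)\in[0,1]\times\Theta:\ \theta=\Gamma(s,\theta)\}.
\]
At each of its points, \eqref{eq-standing} holds for the liability $sF$. By Proposition~\ref{prop-contract} and \eqref{eq-equivalent}, the operator $I-D_\theta\Gamma$ is invertible there, and its inverse is bounded uniformly on $\mathcal S$.

The derivative $\partial_s\Gamma$ is also bounded on $\mathcal S$. Indeed, for $(s',\phi)=(1,0)$ we have $U_t=\E^{\Q^*}_t[F]\in[-1,1]$, and the $\Q$-drift of $U$ is $-\gamma Z^\perp\cdot V$. Lemmas~\ref{lem-energy} and \ref{lem-R} give $\|V\|_\PP\leq4\|V\|_\Q\leq C\sqrt{1+\overline\gamma}$.

By the implicit function theorem, $\mathcal S$ is locally the graph of a $C^1$ function of $s$, with a uniformly bounded derivative. Such a graph has limits at its endpoints. These limits lie in $\mathcal S$, so the graph can be continued. Hence every point of $\mathcal S$ lies on a continuous graph over $[0,1]$ contained in $\mathcal S$. Two such graphs agree on an open and closed subset of $[0,1]$. By Lemma~\ref{lem-basic}, the only equilibrium for the zero liability is $\theta=0$. So there is exactly one graph, and exactly one equilibrium at $s=1$.
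\end{proof}

\section{Multiple equilibria above the threshold}\label{sec-multiple}
The following heuristic explains the construction when $n=d_0$. A liability of order one can make an agent with large $\gamma$ distort probabilities by a factor two about $\gamma$ times in succession. At each distortion, a small perturbation of her value $Y$ can be moved onto a rare idiosyncratic event. Outside that event, the perturbation can then be built up again by exposure to the stocks. A perturbation of size $\delta$ thus supports a hedging demand of $\BMO$-norm $\delta\sqrt\gamma$. The risk premium moves by $\delta\gh\,\E[\sqrt\gamma]=\delta\Lambda$, and so does the price of a suitable bounded claim. When $\Lambda$ is large, this price change can sustain the perturbation that caused it.

\subsection{Embedding discrete steps}
Choose an $\mathbb F^0$-progressive unit vector $e_t\in L_t$. If $n<d_0$, choose also an $\mathbb F^0$-progressive unit vector $e_t'\in\mathbb R^{d_0}$ orthogonal to $L_t$. We call the Brownian motions $\int e\,dW^0$ and $\int e'dW^0$ \emph{traded} and \emph{unspanned}, and the first coordinate of $W^1$ \emph{private}. A \emph{step} is a deterministic interval $[s,s']$ together with one of these three Brownian motions, denoted by $B$.

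\begin{lemma}\label{lem-step}
Consider a step. Let $y$ be bounded and $\cF_s$-measurable, and let $\Delta$ be bounded and $\cF_s\vee\sigma(B_{s'}-B_s)$-measurable. Assume one of the following.
\begin{itemize}
\item[{\rm (N)}] The step is not traded, and $\E_s[e^{\gamma\Delta}]=1$.
\item[{\rm (T)}] The step is traded, and $\rho:=e^{\gh\overline\Delta}$ satisfies $\E_s[\rho]=1$ and $\E_s[\rho\Delta]=\gamma^{-1}\E_s[\rho\log\rho]$.
\end{itemize}
Then the dynamics \eqref{eq-BSDE}--\eqref{eq-clear} have a solution on $[s,s']$ with $Y_s=y$, $Y_{s'}=y+\Delta$ and $|Y-y|\leq(1+2\gh/\underline\gamma)\|\Delta\|_\infty$.
\end{lemma}
\begin{proof}
In case (N), put $Y_t:=y+\gamma^{-1}\log\E_t[e^{\gamma\Delta}]$ and $\theta:=0$. The martingale part of $Y$ is an integral against $B$, so $Z^\parallel=0$. It\^o's formula gives \eqref{eq-BSDE}.

In case (T), put $\rho_t:=\E_t[\rho]$. Then $d\rho_t=-\rho_t\theta_t\,dW^0_t$, where $\theta$ is an $\mathbb F^0$-progressive multiple of $e$. The process
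\[
N_t:=\rho_t^{-1}\,\E_t\bigl[\rho\,(\Delta-\gamma^{-1}\log\rho)\bigr]
\]
starts at zero and satisfies $dN=p\,(dW^0+\theta dt)$, with $p$ a multiple of $e$. The definition of $\rho$ gives $\overline N=0$, hence $\overline p=0$. Now $Y_t:=y+N_t+\gamma^{-1}\log\rho_t$ solves \eqref{eq-BSDE} with $Z=p-\theta/\gamma$. In both cases, the bound follows from the formula for $Y$.
\end{proof}

The density in (T) is the classical one of B\"uhlmann~\cite{Buhlmann}.

\subsection{From a linear instability to equilibria}
Call a random variable \emph{neutral} if it is bounded, $\cF^1$-measurable, and symmetrically distributed given $\gamma$. Its population average is zero.

We consider finitely many consecutive steps $j=1,\dots,J$, each producing a \emph{draw}. In a traded or unspanned step, the draw is the sign of the Brownian increment, which we call a coin. In a private step, it is a function of $\gamma$ and of the increment. In this context, $\E_{j-1}$ is the conditional expectation at the start of step $j$, and $\Delta X_j:=X_j-X_{j-1}$.

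\begin{definition}\label{def-stage}
A stage consists of such steps, a neutral input $U_0$ known at the start, and bounded variables $(X_j,U_j)_{j\leq J}$. We require that $X_0=0$, that $(X_j,U_j)$ is a function of $(\gamma,U_0)$ and the first $j$ draws, and that the following hold.\\
{\rm (i)} At a step that is not traded,
\[
\E_{j-1}[e^{\gamma\Delta X_j}]=1,\qquad\E_{j-1}[e^{\gamma\Delta X_j}\Delta U_j]=0.
\]
{\rm (ii)} At a traded step with coin $\ep$, there are $p_j,v_j$, known before the step, such that
\[
\Delta X_j=p_j\ep,\qquad\overline{p_j}=0,\qquad\Delta U_j=v_j\ep-\gh\,\overline{v_j}\,p_j.
\]
{\rm (iii)} The output $U_J$ is neutral, and $\overline{X_J}$ is a nonpositive constant.\\
The cost of the stage is $\|X_J\|_\infty$.
\end{definition}

Here $X$ is a discrete equilibrium value with zero risk premium, and $U$ solves the discrete form of the linearized equilibrium equations. In (i), we refer to the law of the draw weighted by $e^{\gamma\Delta X_j}$ as the \emph{tilted law}. A stage remains a stage if $U$ is multiplied by a constant. If the output of one stage is the input of another, their concatenation is a stage whose cost is at most the sum of the costs.

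\begin{proposition}\label{prop-regenerate}
Suppose that there is a stage of cost at most $A$ such that $\PP(U_0\neq0)>0$ and $(\gamma,2U_J)$ has the same law as $(\gamma,U_0)$. Then some liability with $\|F\|_\infty\leq2A+1$ has a continuum of equilibria.
\end{proposition}
\begin{proof}
\emph{Step 1: two exact solutions along one stage.} Let $\delta>0$. We define $\Delta S_j$ so that both increments $\Delta S_j\pm\delta\Delta U_j$ satisfy the hypotheses of Lemma~\ref{lem-step}. The functions $x/\sinh x$ and $x\coth x$ are given the value $1$ at zero.

If the step is not traded, put $x:=\delta\gamma\Delta U_j$ and
\[
e^{\gamma\Delta S_j}:=\frac{e^{\gamma\Delta X_j}\,x/\sinh x}{\E_{j-1}[e^{\gamma\Delta X_j}\,x\coth x]}.
\]
Since $e^{\pm x}x/\sinh x=x\coth x\pm x$, Definition~\ref{def-stage}(i) gives (N) for both signs.

If the step is traded, put $x:=\delta\gh\,\overline{v_j}$ and
\[
\Delta S_j:=p_j\ep\,x\coth x-\delta v_j\tanh x+\gamma^{-1}(x\tanh x-\log\cosh x).
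\]
Then
\[
\Delta S_j\pm\delta\Delta U_j=(p_j\,x\coth x\pm\delta v_j)(\ep\mp\tanh x)+\gamma^{-1}(x\tanh x-\log\cosh x).
\]
As $\overline{p_j}=0$, the density in (T) is $\rho=e^{\pm x\ep}/\cosh x$. It satisfies $\E_{j-1}[\rho]=1$, $\E_{j-1}[\rho\ep]=\pm\tanh x$ and $\E_{j-1}[\rho\log\rho]=x\tanh x-\log\cosh x$. So (T) holds for both signs.

There are finitely many steps, and all variables are bounded. Hence $\Sigma:=\sum_j\Delta S_j$ converges uniformly to $X_J$ as $\delta\to0$.

\smallskip
\emph{Step 2: restarting or stopping.} Put
\[
q:=\tfrac12e^{\gh\overline\Sigma},\qquad q_0:=\tfrac12e^{\gh\overline{X_J}},\qquad H(q):=-\tfrac12\log\bigl(4q(1-q)\bigr),\qquad S_0:=-\frac{2H(q_0)}\gamma.
\]
By Definition~\ref{def-stage}(iii), $q_0$ is a constant in $(0,1/2]$. The variable $q$ is $\cF^0$-measurable and converges uniformly to $q_0$. We fix $\delta$ so small that $q\leq2/3$ and
\[
\Phi:=2\Sigma+2\gamma^{-1}\bigl(H(q)-H(q_0)\bigr)\quad\text{satisfies}\quad|\Phi|\leq2A+1.
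\]
Start the two solutions at $Y^\pm=S_0\pm\delta U_0$. After the stage, they equal $S_0+\Sigma\pm\delta U_J$. Add one traded step, and use its Brownian increment to draw a common event ``restart'' with conditional probability $q$. Call its complement ``stop''. At the end of this step, set
\[
Y^\pm:=S_0\pm2\delta U_J\quad\text{on restart},\qquad\qquad Y^\pm:=\Phi\quad\text{on stop}.
\]
The increments on these two events are $-\Sigma\pm\delta U_J$ and $\Sigma\mp\delta U_J+2H(q)/\gamma$. Since $\overline{U_J}=0$, the density $\rho$ equals $1/(2q)$ on restart and $1/(2(1-q))$ on stop. Under this density, each event has probability $1/2$, the increment has mean $H(q)/\gamma$, and $\log\rho$ has mean $H(q)$. Thus (T) holds.

\smallskip
\emph{Step 3: repetition.} Choose times $0<s_0<s_1<\cdots$ increasing to $T$, and use the intervals between them as steps. In a private step on $[s_0,s_1]$, draw $U_0$ with the required law given $\gamma$. On $[0,s_0]$, set $\theta^\pm:=0$ and
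\[
Y^\pm:=S_0+\gamma^{-1}\log\E[e^{\delta\gamma U_0}|\gamma].
\]
By the symmetry of $U_0$, the move to $Y^\pm_{s_1}=S_0\pm\delta U_0$ satisfies (N) for both signs.

Now run Steps 1 and 2. After each restart, repeat them with fresh draws and with the input $2U_J$. This is legitimate because the new input is $\cF^1$-measurable and has the same joint law with $\gamma$ as the old one. After the first stop, keep $Y^\pm$ constant and set $\theta^\pm=0$. Restarting is a common event, so conditions (N) and (T) are unaffected by this rule.

Since $q\leq2/3$, a stop occurs before $T$ almost surely. Let $F$ be the value of $\Phi$ at that stop. Lemma~\ref{lem-step} gives two bounded continuous processes $Y^\pm$ that satisfy \eqref{eq-BSDE}--\eqref{eq-clear} and end at $F$. For either of them, the drift of $e^{2\gamma Y}$ is $\gamma^2e^{2\gamma Y}(|p|^2+|Z|^2)$. Taking conditional expectations on $[t,s_i]$ and letting $i\to\infty$ shows that $Z^\pm\in\BMO$. Hence $\theta^\pm\in\Theta$ are equilibria for $F$.

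Finally, let $E\in\cF^0_{s_0}$. The two solutions agree on $[0,s_0]$, so $\theta^E:=1_E\theta^++1_{E^c}\theta^-$ is an equilibrium with value process $Y^E:=1_EY^++1_{E^c}Y^-$. The difference $Y^+_{s_1}-Y^-_{s_1}=2\delta U_0$ is independent of $\cF^0$ and not a.s.\ zero. Therefore events that differ with positive probability give different processes $Y^E$. By Proposition~\ref{prop-FS}, they give different equilibria.
\end{proof}

\subsection{A stage driven by idiosyncratic risk}
We now need stages of bounded cost whose output is much smaller than their input. Let $K=K(\gamma)\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $\gamma$ if $\gamma\geq1$, and let $K:=0$ if $\gamma<1$. Fix a power of two $M\geq1\vee\overline\gamma$.

We use two elementary facts. Every mean-zero function of coins $\ep_1,\dots,\ep_M$ can be written as $\sum_jh_j\ep_j$, where $h_j$ depends only on $\ep_1,\dots,\ep_{j-1}$. Also, $\cos^m(m^{-1/2})\geq(1-\frac1{2m})^m\geq\frac12$ for every integer $m\geq1$.

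\begin{lemma}\label{lem-first}
Let $\psi=\psi(\gamma)\geq0$ be bounded, with $\E[\psi\sqrt K]>0$. For every neutral input $u$ with $|u|\leq1$, there is a stage of cost at most $3$, without unspanned steps, whose output is $\alpha_1\psi\zeta$. Here $\zeta\in\{-1,0,1\}$ is neutral, $\zeta=0$ if $K=0$, and $0<\PP(\zeta\neq0|\gamma)\leq1/2$ if $K\geq1$. The constant $\alpha_1$ satisfies
\[
0<\alpha_1\leq\frac{56}{\gh\,\E[\psi\sqrt K]}.
\]
Neither $\alpha_1$ nor the law of $(\gamma,\zeta)$ depends on $u$.
\end{lemma}
\begin{proof}
There are $M$ rounds. Round $j$ consists of a traded coin $\ep_j$ followed by a private draw $\eta_j\in\{-1,0,1\}$. An agent with $K\geq1$ divides the rounds into $K$ consecutive blocks of length $m:=M/K$. If $j$ ends one of her blocks, then $\eta_j=1$ and $\eta_j=-1$ each have probability $1/(4K)$. In all other cases, including $K=0$, we set $\eta_j=0$.

Let $\zeta$ be the first nonzero $\eta_j$, or zero if there is none. It has the stated properties. Put $\chi_j:=1_{\{\eta_1=\cdots=\eta_{j-1}=0\}}$. This indicator is constant on each block, and $\E[\chi_j|\gamma]\geq1/2$.

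\smallskip
\emph{Step 1: a claim correlated with every block.} Put
\[
h:=\sin\Bigl(M^{-1/2}\sum_{j\leq M}\ep_j\Bigr)=\sum_{j\leq M}h_j\ep_j.
\]
For a block $I$, let $\ep_I:=\sum_{j\in I}\ep_j$. Let $g_I\in\{-1,1\}$ be the sign of $\sin(M^{-1/2}\ep_I)$, or the first coin of $I$ if the sine vanishes. This is an odd function of the coins in $I$, so $g_I=\sum_{j\in I}g_j\ep_j$ as above. The $g_j$ depend on $K$, and we set $g_j:=0$ if $K=0$.

For a fixed block, $\E[\ep_I^2]=m$ and $\E[\ep_I^4]\leq3m^2$. H\"older's inequality gives $\E|\ep_I|\geq\sqrt{m/3}$ and $\E|\ep_I|^3\leq\sqrt3\,m^{3/2}$. Using $|\sin x|\geq|x|-|x|^3/6$, we obtain
\begin{equation}\label{eq-correlation}
\E[hg_I]=\cos^{M-m}(M^{-1/2})\,\E|\sin(M^{-1/2}\ep_I)|\geq\frac1{2\sqrt K}\Bigl(\frac1{\sqrt3}-\frac{\sqrt3}6\Bigr)\geq\frac1{7\sqrt K}.
\end{equation}

\smallskip
\emph{Step 2: producing demand.} We shall take $X=X'+X''$ and $U=U'+U''$. The pair $(X',U')$ starts at zero. For a constant $\alpha>0$ chosen below, the coin $\ep_j$ changes $U'$ by $\alpha\psi\chi_jg_j\ep_j$ and leaves $X'$ fixed.

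Suppose that $j$ ends a block $I$ and $\chi_j=1$. Just before the draw $\eta_j$, we then have $U'=\alpha\psi g_I$. We let this draw move $U'$ to $4\alpha\psi\eta_j$, and set
\[
e^{\gamma\Delta X'}:=\begin{cases}K/(2K-1)&\text{if }\eta_j=0,\\ K(2+g_I\eta_j)/2&\text{if }\eta_j\neq0.\end{cases}
\]
The tilted probabilities of $0$ and $\pm1$ are $1/2$ and $(2\pm g_I)/8$. They sum to one, and the tilted mean of $4\eta_j$ is $g_I$. So Definition~\ref{def-stage}(i) holds. At all other private draws, nothing moves.

At the end, $U'=4\alpha\psi\zeta$ and $|X'|\leq(K\log2+K)/\gamma\leq2$. The average of $\Delta X'$ over $\eta_j$ does not depend on the sign $g_I$, and it is nonpositive by Jensen's inequality. Hence the final value of $\overline{X'}$ is a nonpositive constant.

\smallskip
\emph{Step 3: removing the input.} Put $\phi_j:=\gh\alpha\,\Eb[\psi\chi_jg_j]$, a function of $\ep_1,\dots,\ep_{j-1}$. For a fixed block, $\E\sum_{j\in I}h_jg_j=\E[hg_I]$. The private draws are independent of the coins, so summing \eqref{eq-correlation} over the $K$ blocks gives
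\[
\E\sum_{j\leq M}h_j\phi_j\geq\frac{\gh\alpha}{14}\,\E[\psi\sqrt K].
\]
Choose $\alpha$ so that the left-hand side equals one, and put $\alpha_1:=4\alpha$. Define
\[
D_j:=\E\Bigl[\sum_{i>j}h_i\phi_i\,\Big|\,\ep_1,\dots,\ep_j\Bigr].
\]
Then $D_0=1$, $D_M=0$ and $D_j-D_{j-1}=d_j\ep_j-h_j\phi_j$, where $d_j$ depends only on the earlier coins. After the coin $\ep_j$, set $U'':=uD_j$ and $X'':=u\sum_{i\leq j}h_i\ep_i$. This pair does not move at private draws.

Definition~\ref{def-stage}(ii) now holds with $p_j=uh_j$ and $v_j=\alpha\psi\chi_jg_j+ud_j$, because $\overline u=0$ gives $\overline{p_j}=0$ and $\gh\,\overline{v_j}=\phi_j$. At the end, $U''=0$, while $X''=uh$ is bounded by one and has zero average. This completes the proof.
\end{proof}

\subsection{A stage driven by unspanned common risk}
When $n<d_0$, agents can also distort the probabilities of common events. In the next stage, the perturbation of the risk premium lasts for about two rounds under $\PP$, but for about $K$ rounds under the tilted law of some agents.

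\begin{lemma}\label{lem-second}
Let $n<d_0$, and let $\zeta$ be as in Lemma~\ref{lem-first}. There is a stage of cost at most $5$ with input $\sqrt K\zeta$ and output $\alpha_2\eta1_{\{\zeta=0\}}$. Here $\eta$ is a new private fair sign, and $\alpha_2$ is a constant with $0<\alpha_2\leq40/(\gh a)$.
\end{lemma}
\begin{proof}
Round $j\leq M$ consists of a traded coin $\ep_j$ followed by an unspanned coin $\ep_j'$. Round $M+1$ has only a traded coin. The last step draws $\eta$. Let $\tau$ be the first $j\leq M$ with $\ep'_j=1$, or $M+1$ if there is none. Nothing moves between the end of round $\tau$ and the last step.

\smallskip
\emph{Agents with $\zeta=0$.} Put $w:=1\wedge\gamma$ and
\[
\alpha:=\frac5{\gh\,\E[w1_{\{\zeta=0\}}]}\leq\frac{10}{\gh a}.
\]
We keep $X=0$ until the last step. In round $j\leq\tau\wedge M$, the traded coin moves $U$ from $0$ to $\alpha w\ep_j$. The unspanned coin then moves it to $\alpha w\ep_j(1+\ep_j')$. If $\tau=M+1$, the last traded coin moves $U$ from $0$ to $2\alpha w\ep_{M+1}$. In every case, $U=2\alpha w\ep_\tau$ before the last step.

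In the last step, we move $U$ to $4\alpha\eta$ and set $e^{\gamma\Delta X}:=1+\frac12w\ep_\tau\eta$. The tilted mean of $4\alpha\eta$ is $2\alpha w\ep_\tau$, as required. At the end, $|X|\leq w/\gamma\leq1$. Its average over $\eta$ is $(2\gamma)^{-1}\log(1-w^2/4)\leq0$, which does not depend on the coins.

These agents have $p_j=0$. For $j\leq\tau\wedge M$, their contribution to $\gh\,\overline{v_j}$ equals $5$.

\smallskip
\emph{Agents with $\zeta\neq0$.} Here $1\leq K\leq M$. Write
\[
\sin\Bigl(K^{-1/2}\sum_{j\leq K}\ep_j\Bigr)=\sum_{j\leq K}h_j\ep_j,\qquad h_j:=0\ \text{ for }j>K.
\]
At the traded coins, take $p_j:=\lambda\zeta h_j1_{\{j\leq\tau\}}$, with $\lambda=\lambda(\gamma)\in(0,1]$ chosen below. At the unspanned coins with $j\leq\tau\wedge K$, let $e^{\gamma\Delta X}$ equal $1/K$ if $\ep_j'=1$ and $2-1/K$ otherwise. At the other unspanned coins, let $\Delta X=0$. Under the resulting tilted law $\widetilde\PP$, the traded coins remain fair and independent of $\tau$, and
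\[
\widetilde\PP(\tau\geq j)=\Bigl(1-\frac1{2K}\Bigr)^{j-1}\geq\frac12\qquad\text{for }j\leq K.
\]

At each moment, define $U$ as the $\widetilde\PP$-conditional expectation of $5\sum_ip_i$, where the sum runs over the traded coins not yet drawn. Then $\Delta U$ has tilted mean zero at unspanned steps. At traded steps, it has the form $v_j\ep_j-5p_j$. Both $p_j$ and $v_j$ are $\zeta$ times a function of $\gamma$ and the common coins. Since $\zeta$ is neutral, these agents contribute nothing to $\overline{p_j}$ or $\overline{v_j}$. Thus $\gh\,\overline{v_j}=5$ whenever $p_j\neq0$, and Definition~\ref{def-stage}(ii) holds.

The final value of $U$ is zero. To compute its initial value, note that for $j\leq K$,
\[
\E[h_j|\gamma]=\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\geq\frac5{12\sqrt K}.
\]
The initial value is therefore $\lambda\zeta$ times
\[
5\sum_{j\leq K}\widetilde\PP(\tau\geq j)\,\E[h_j|\gamma]\geq\frac{25}{24}\sqrt K.
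\]
So we can choose $\lambda\in(0,1]$ to make it exactly $\sqrt K\zeta$.

Before the last step, $X=\lambda\zeta\sum_{j\leq\tau}h_j\ep_j+l/\gamma$. Here $l\in[-\log K,K\log2]\subset[-K,K]$ depends only on $\gamma$ and the unspanned coins. Each partial sum of $\sum_jh_j\ep_j$ is a conditional expectation of a sine, so it lies in $[-1,1]$. Choose $y\geq0$ with $\log\cosh y=K+l$; then $y\leq3K$. In the last step, set $\gamma\Delta X:=y\eta-\log\cosh y$ and $\Delta U:=0$. The final value is
\[
X=\lambda\zeta\sum_{j\leq\tau}h_j\ep_j+\frac{y\eta-K}\gamma.
\]
It is bounded by $5$, and it contributes the constant $-\E[1_{\{\zeta\neq0\}}K/\gamma]$ to the population average. The lemma follows with $\alpha_2:=4\alpha$.
\end{proof}

\begin{theorem}\label{th-multiple}
Under Assumption~\ref{ass}, if $\Lambda(r)\geq336$, then some liability with $\|F\|_\infty\leq17r$ has a continuum of equilibria in $\Theta$.
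\end{theorem}
\begin{proof}
Take $r=1$. Suppose first that $n=d_0$. By \eqref{eq-means}, $\E[\sqrt\gamma]^3\geq\Lambda$, so $\E[\sqrt\gamma]\geq2$. Since $\sqrt K\geq(\sqrt\gamma-1)/\sqrt2$, we get $\E[\sqrt K]\geq\E[\sqrt\gamma]/3$. Lemma~\ref{lem-first} with $\psi=1$ gives a stage whose output is bounded by $168/\Lambda\leq1/2$.

Suppose next that $n<d_0$. Then $b^3\geq\gh^2ab=\Lambda^2$, so $b\geq2$ and $\E[K]\geq(b-1)/2\geq b/4$. Apply Lemma~\ref{lem-first} with $\psi=\sqrt K$. Follow it by the stage of Lemma~\ref{lem-second}, with $U$ multiplied by $\alpha_1$. The output is bounded by
\[
\alpha_1\alpha_2\leq\frac{224}{\gh b}\cdot\frac{40}{\gh a}=\frac{8960}{\Lambda^2}<\frac12.
\]

In both cases, every neutral input $u$ with $|u|\leq1$ admits a stage of cost at most $8$ with $|U_J|\leq1/2$ and $\PP(U_J\neq0)>0$. Moreover, the law of $(\gamma,U_J)$ does not depend on $u$. We may therefore choose $u$ so that $(\gamma,u)$ has the law of $(\gamma,2U_J)$. Proposition~\ref{prop-regenerate} with $A=8$ finishes the proof.
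\end{proof}

\section{The size of the threshold}\label{sec-threshold}
Define
\[
r^*:=\sup\{r\geq0:\ \text{every liability with $\|F\|_\infty\leq r$ has exactly one equilibrium in $\Theta$}\}.
\]
The function $\Lambda$ increases continuously and strictly from $0$ to $\infty$. Let $r_0$ be the solution of $\Lambda(r_0)=1$. Explicitly,
\[
r_0=\Bigl(\frac{\E[1/\gamma]}{\E[\sqrt\gamma]}\Bigr)^{2/3}\quad\text{if }n=d_0,\qquad\quad
r_0^3\,\E[\gamma]\,\E[1\wedge\gamma r_0]=\E[1/\gamma]^2\quad\text{if }n<d_0.
\]

\begin{theorem}\label{th-threshold}
There is a universal constant $c'>0$ such that, under Assumption~\ref{ass},
\[
c'\,r_0\leq r^*\leq833\,r_0.
\]
\end{theorem}
\begin{proof}
We have $\Lambda(\lambda r)\geq\lambda^{3/2}\Lambda(r)$ for $\lambda\geq1$. With the constant $c<1$ of Theorem~\ref{th-unique}, this gives $\Lambda(c^{2/3}r_0)\leq c$ and $\Lambda(49r_0)\geq343$. Apply Theorems~\ref{th-unique} and \ref{th-multiple}, noting that $17\cdot49=833$.
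\end{proof}

In the following examples $G\geq4$, and $\asymp$ means equality up to universal factors. In both, the radius in \cite[Theorem 4.1]{FS} is at most $1/(24G)$.

\begin{example}\label{ex-1}
Let $\gamma$ equal $1$ or $G$ with equal probabilities. Then $\gh\asymp1$, $\E[\sqrt\gamma]\asymp\sqrt G$ and $\E[\gamma]\asymp G$. Also $\E[1\wedge\gamma r]\asymp1$ for $r\geq1/G$. Hence $r^*\asymp G^{-1/3}$ for every $n\leq d_0$. In particular, uniqueness can hold on a whole ball on which $\|\gamma F\|_\infty$ takes arbitrarily large values, and it can fail when $\gh\|F\|_\infty$ is arbitrarily small.
\end{example}

\begin{example}\label{ex-2}
Let $\gamma=G$ with probability $G^{-1/2}$, and $\gamma=1$ otherwise. Then $\gh\asymp1$, $\E[\sqrt\gamma]\asymp1$ and $\E[\gamma]\asymp\sqrt G$. Also $\E[1\wedge\gamma r]\asymp r$ for $G^{-1/2}\leq r\leq1$. Hence
\[
r^*\asymp1\quad\text{if }n=d_0,\qquad\qquad r^*\asymp G^{-1/8}\quad\text{if }n<d_0.
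\]
The very risk-averse minority does not affect the order of the threshold when the common noise is spanned. With one unspanned factor, it drives the threshold to zero as $G\to\infty$.
\end{example}

\section{Conclusion and discussions}\label{sec-conclusion}
We have found, up to universal constants, the largest ball of liabilities on which the model of \cite{FS} always has a unique BMO equilibrium. Its order is determined by the law of the risk aversion and by whether the stocks span the common noise. It does not otherwise depend on the horizon, the dimensions or the volatility.

The exact value of $r^*$ is not determined here, even for constant $\gamma$. The liabilities in Theorem~\ref{th-multiple} depend on the agent's risk aversion and on signs of Brownian increments over intervals accumulating at $T$. They therefore do not rule out uniqueness for larger liabilities with additional regularity. They also use a continuum of agents to average over rare private events, and it would be interesting to know how many agents are needed before a finite market shows the same threshold.

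\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem-energy}}\label{app-1}
(i) The $R$-drift of $X^2$ is
\[
2X\alpha+|V|^2\geq\tfrac12|V|^2-2x^2|\mu|^2-2xg.
\]
Localization and conditional expectation give $\frac12\E_t^R\int_t^T|V|^2ds\leq x^2+2x^2m^2+2xA$.

(ii) Put $x:=\|\phi\|_{R'}^2$ and $A:=\|\phi\|_R^2$, both finite. The process $X_t:=\E^{R'}_t\int_t^T|\phi|^2ds$ takes values in $[0,x]$. If $V$ is its martingale integrand, its $R$-drift is $-|\phi|^2\pm\mu\cdot V$. Hence $A\leq x+m\|V\|_R$. By (i), $\|V\|_R^2\leq6x^2m^2+4xA$. Therefore
\[
A\leq4xm^2+2m\sqrt{xA}\leq6xm^2+A/2,
\]
and $A\leq12xm^2$. \qed

\subsection{Proof of Lemma~\ref{lem-C1}}\label{app-2}
Let $\xi$ be bounded, and let $g$ be progressive with $A:=\sup_t\|\E_t\int_t^T|g|\,ds\|_\infty<\infty$. Denote by $\mathcal I(\xi,g)$ the martingale integrand of the bounded process $\E_t[\xi+\int_t^Tg\,ds]$. The map $\mathcal I$ is linear, and Lemma~\ref{lem-energy}(i) gives $\|\mathcal I(\xi,g)\|_\PP\leq C(\|\xi\|_\infty+A)$. By the Cauchy--Schwarz inequality,
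\[
\Psi(s,\theta,Z):=Z-\mathcal I\Bigl(sF,\ \frac\gamma2|Z^\perp|^2-Z\cdot\theta-\frac{|\theta|^2}{2\gamma}\Bigr)
\]
is a continuous polynomial map from $\mathbb R\times\Theta\times\BMO$ to $\BMO$. Its zeros correspond exactly to the solutions in Proposition~\ref{prop-FS} with terminal value $sF$.

Put $\mu:=\gamma Z^\perp-\theta$, and let $R$ have kernel $\mu$. Then $D_Z\Psi\,V=V-\mathcal I(0,\mu\cdot V)$. Given $z\in\BMO$, the equation $D_Z\Psi\,V=z$ says that
\[
dU=-\mu\cdot z\,dt+(V-z)\,dW^R,\qquad U_T=0,
\]
for some bounded $U$. This forces $U_t=\E^R_t\int_t^T\mu\cdot z\,ds$. Martingale representation then gives a unique $V$, and $V\in\BMO$ by Lemma~\ref{lem-energy}(i). So $D_Z\Psi$ is an isomorphism.

By the implicit function theorem and the uniqueness in Proposition~\ref{prop-FS}, the map $(s,\theta)\mapsto Z$ is of class $C^1$. Differentiating $\Psi=0$ gives \eqref{eq-linear}. Finally, $Z\mapsto\Eb[Z^\parallel]$ is a bounded linear map from $\BMO$ to $\Theta$ by Jensen's inequality. \qed

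\end{document}
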